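# Over-the-Air Majority Vote with a Fixed Constellation: Design and Capacity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-bit over-the-air aggregation was introduced so that *federated edge learning* (FEEL) could run on transmitters limited to *quadrature amplitude modulation* (QAM). It nevertheless multiplies every symbol by an inverse channel gain, so the transmitted values are arbitrary complex numbers. We study what can be computed when $K$ devices may transmit only the points of a constellation $\mathcal Q$. Under Rayleigh fading with local transmit *channel state information* (CSI), and at any fixed *signal-to-noise ratio* (SNR), the capacity for error-free majority vote is $(2+o(1))\log|\mathcal Q|/\log K$ votes per channel use. The capacity for modulo sums is $(1+o(1))\log|\mathcal Q|\log\log K/\log K$ nats. Superposition thus keeps almost all of its advantage over orthogonal access, but every code pays a logarithmic price. The price persists for generic static gains known to all terminals, where the cut-set bound does not decay. For QAM in that setting we determine both capacities within a factor $O(\log\log K)$, and including the leading constant for moderately large constellations.

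## I. Introduction

In FEEL, many devices repeatedly send model updates to a server that needs only their aggregate. Over-the-air computation lets the *multiple access channel* (MAC) form the aggregate. Zhu, Du, Gündüz and Huang [1] asked whether this can be done by transmitters that produce only QAM symbols. Their *one-bit broadband digital aggregation* (OBDA) maps gradient signs to QAM and reads the majority vote of signSGD [2] from the sign of the received signal.

OBDA, however, relies on channel inversion: a device with gain $h$ transmits a multiple of $x/h$ rather than $x$. This requires the freely chosen in-phase and quadrature coefficients that digital modulation was meant to avoid. Without the precoder, the constellations arrive with unrelated scalings and rotations. This paper determines what can then be computed reliably.

### A. Digital Aggregation for FEEL

Later digital schemes design constellations whose superpositions identify a function value [3], or detect the vote from received energy [4]. The former need control over the received amplitudes and phases. The latter give a noisy vote. Neither approach provides a converse over all codes.

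### B. Computation over a MAC

With unrestricted inputs and equalized gains, lattice codes compute modulo sums at a rate that does not vanish with $K$ [5], [6]. Arithmetic sums are treated in [7]. In contrast, decoding every device separately has rate $O(\log K/K)$.

The closest earlier work concerns mismatch between the channel and the function. Niesen and Whiting [8] study generic gains with unrestricted inputs, for fixed $K$ and growing SNR. Karamchandani, Niesen and Diggavi [9] show that separate decoding is essentially optimal for most pairs of a function and a two-user deterministic channel. We know of no earlier result that determines how the computation capacity scales with $K$ for a fixed constellation and unequal gains.

### C. Contributions and Organization

Logarithms are natural, and $B=\log|\mathcal Q|$.

- **Fading MAC with transmit CSI.** We find the leading terms of both capacities:
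$$C_{\sf vote}\sim\frac{2B}{\log K},\qquad C_{\sf mod}\sim\frac{B\log\log K}{\log K}.\tag{1}$$
Neither term depends on the SNR or on the geometry of the constellation.
- **Static MAC with full CSI.** For QAM, the rates (1) remain achievable. They become upper bounds when $B$ is replaced by $B+\log\log K$, even if the gains vary only over an arbitrarily small fixed disc.
- **Fading MAC with transmit and receive CSI.** The same upper bounds hold.

The converses cover all block codes. The design combines a common linear code, as in [10], with a random subset-sum lemma. That lemma builds on the volume-growth method of Lueker [11] (see also [12]), which we extend to obtain the optimal exponent with a super-exponentially small failure probability. The converses use Stam's inequality [13] and the diminishing entropy increments of independent sums [14]. Comparison with a Gaussian input is in the spirit of [15], and choosing a scale by pigeonholing entropy is familiar from [16].

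*Organization:* Section II gives the models and Section III the design. Sections IV and V state the capacity results, and Section VI concludes. Proofs are in the Appendix.

## II. Learning and Communication Models

### A. Learning Model

In each round, device $k$ records the signs of its stochastic gradient in $\mathbf b_k\in\{0,1\}^q$. The server needs the element-wise **vote**
$$\mathbf v=\mathbb 1\Big\{\sum_{k=1}^K\mathbf b_k>K/2\Big\},$$
and the model moves in the direction $\mathbf 1-2\mathbf v$. We call the integer vector $\sum_k\mathbf b_k$ the **tally**.

We also consider the **modulo sum** $\sum_k\mathbf b_k$ of inputs $\mathbf b_k\in\mathbb F_p^q$, where the designer chooses the prime $p$. This is the task in compute-and-forward [6], and modulo sums also underlie secure aggregation [17].

### B. Communication Model

The constellation $\mathcal Q\subset\mathbb C$ is finite, with $|\mathcal Q|\ge2$ and $\max_{x\in\mathcal Q}|x|=1$. Over $n$ channel uses the server receives
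$$\mathbf y=\sum_{k=1}^K\mathbf h_k\odot\mathbf x_k+\mathbf z,\qquad \mathbf x_k\in\mathcal Q^n,\quad \mathbf z\sim\mathcal{CN}(0,\sigma^2\mathbf I),\tag{2}$$
where $\odot$ is the element-wise product and $\sigma>0$. We call $\mathbf h_k\odot\mathbf x_k$ the *signal* of device $k$. There are three scenarios.

- **F (fading).** The gains $h_{k,t}$ are i.i.d. $\mathcal{CN}(0,1)$. Device $k$ knows $\mathbf h_k$ in advance, and the server has no CSI. This is the CSI that OBDA uses.
- **FR (fading with receive CSI).** As in F, but the server knows all gains.
- **S (static).** Here $h_{k,t}=h_k$. The $h_k$ are drawn once, independently, from a fixed density that is supported on $0<h_{\min}\le|h|\le1$ and bounded below by a positive constant on some disc. The whole code may depend on them.

An encoder is an arbitrary function of its input, its CSI and private randomness. There is no feedback within a round. The error probability $P_e$ is the probability that the output vector is wrong, maximized over all inputs. Hence, for any data distribution, $N$ rounds reproduce error-free signSGD with probability at least $1-NP_e$.

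The rate is $q/n$ for votes and $(q\log p)/n$ for modulo sums. The capacities $C_{\sf vote}$ and $C_{\sf mod}$ are the suprema of the rates attainable with $P_e\to0$ as $n\to\infty$ at fixed $K$. We then let $K\to\infty$ with $\sigma$ fixed.

## III. Precoder-Free Aggregation: System Design

The inner layer is an *adder*. Each device supplies an integer $u_k\in\{0,\dots,P-1\}$, and the server recovers $\sum_ku_k$ with small error probability. An outer code removes the remaining errors.

### A. Transmitter Design

*Fading channels.* A device selects symbols whose faded sum is extremely close to a prescribed real number. The next lemma shows that almost all of the resolution of $\mathcal Q^\ell$ is available for this purpose.

**Lemma 1.** *Fix $\mathcal Q=-\mathcal Q$ and $\epsilon\in(0,1)$, and let $h_1,\dots,h_\ell$ be i.i.d. $\mathcal{CN}(0,1)$. Except with probability $e^{-\omega(\ell)}$, every point of $[-\ell/\log\ell,\ \ell/\log\ell]$ is within $\delta=|\mathcal Q|^{-(1-\epsilon)\ell}$ of*
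$$\Big\{\sum_{t=1}^\ell{\rm Re}(h_tx_t):\mathbf x\in\mathcal Q^\ell\Big\}.$$

*Proof:* See Appendix A. ∎

Set
$$\ell=\Big\lceil\frac{\log K}{2(1-\epsilon)B}\Big\rceil,\qquad d=\sqrt\ell\log\ell,\qquad P=\Big\lfloor\frac{\sqrt\ell}{\log^2\ell}\Big\rfloor.\tag{3}$$
Device $k$ finds one attainable sum in $[du_k-2\delta,du_k]$ and one in $[du_k,du_k+2\delta]$. It chooses between them randomly so that the mean is $du_k$. If the conclusion of Lemma 1 fails, it sends anything. Exhaustive search involves only $K^{1/2+O(\epsilon)}$ candidates.

*Static channels.* Let $\mathcal Q$ be $L\times L$ square QAM, and set
$$\ell=\Big\lceil\frac{\log(K\log K)}B\Big\rceil,\quad R=\frac{\ell}{\log\ell},\quad P=\Big\lfloor\frac{\sqrt R}{\log\ell}\Big\rfloor,\quad d=\frac{h_{\min}}{2P}.\tag{4}$$
The sums $\sum_{i=1}^\ell L^{1-i}x_i$ form a square grid. Its cells have diameter at most $4L^{-\ell}$ and cover the disc of radius $1/\sqrt2$. To send two integers $u_k,u_k'$, the device rounds $d(u_k+\mathrm iu_k')/h_k$ to a corner of its cell, randomly and without bias. It transmits the digit $x_i$ a total of $\lceil2^{1-i}R\rceil$ times.

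### B. Receiver Design

Under fading, the server rounds $d^{-1}{\rm Re}\sum_ty_t$ to an integer. In the static case it averages the repetitions of digit $i$ to get $\bar y_i$, and rounds the real and imaginary parts of $d^{-1}\sum_iL^{1-i}\bar y_i$. Neither receiver uses CSI.

All devices use the same linear outer code. The sum of their codewords is therefore a codeword, which the server decodes.

**Lemma 2.** *The design gives*
$$C_{\sf vote}\ge(2-o(1))\frac{B}{\log K},\qquad C_{\sf mod}\ge(1-o(1))\frac{B\log\log K}{\log K}\tag{5}$$
*in scenarios F and FR for any fixed $\mathcal Q=-\mathcal Q$, and in scenario S for square QAM with $B=(\log K)^{o(1)}$.*

*Proof:* See Appendix B. ∎

## IV. Capacity Analysis over Fading Channels

### A. From Votes to Tallies

Although a vote is a single bit, computing it reliably is as hard as counting.

**Lemma 3.** *In each scenario, a vote code for $K$ devices with error probability $P_e$ gives a tally code for the channel containing only the first $K'=\lfloor K/2\rfloor$ devices. It has the same $n$ and $q$, and error probability at most $K'P_e$.*

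*Proof:* For each $\tau=1,\dots,K'$, the server simulates the other devices, including their gains. It gives $K'+1-\tau$ of them the all-one input and the rest the all-zero input. It adds their signals to its observation and runs the vote decoder. This identifies the entries whose tally is at least $\tau$. A union bound over $\tau$ finishes the proof. ∎

### B. Capacity Analysis

**Theorem 1.** *Consider scenario F with a fixed constellation satisfying $\mathcal Q=-\mathcal Q$ and $0\notin\mathcal Q$. Then*
$$C_{\sf vote}=(2+o(1))\frac{B}{\log K},\qquad C_{\sf mod}=(1+o(1))\frac{B\log\log K}{\log K}.$$

*Proof:* See Appendix C. ∎

**Remark 1 (Effect of the constellation).** Each one-bit vote consumes asymptotically $\frac12\log_2K$ bits of transmitter resolution, or $\frac14\log_2K$ symbols of 4-QAM. This is the resolution needed to imitate an analog symbol to accuracy $K^{-1/2}$. Theorem 1 says that no code improves on this imitation to leading order.

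## V. Capacity Analysis with CSI at the Server

The proof of Theorem 1 exploits fading that the server cannot observe. A different argument shows that the logarithmic loss remains when the server knows every gain.

### A. Static Channels

**Theorem 2.** *Consider scenario S with square QAM and $B=(\log K)^{o(1)}$. With probability $1-o(1)$ over the gains, (5) holds together with*
$$C_{\sf vote}\le(2+o(1))\frac{B+\log\log K}{\log K},\qquad C_{\sf mod}\le(1+o(1))\frac{(B+\log\log K)\log\log K}{\log K}.\tag{6}$$
*The bounds (6) remain true if devices may also stay silent. For an arbitrary fixed finite constellation, both capacities are at most $(\log K)^{-1+o(1)}$.*

*Proof:* See Appendix D. ∎

The bounds match in order once $|\mathcal Q|\ge(\log K)^c$ for some $c>0$. They give (1), including the constants, when $B/\log\log K\to\infty$.

**Remark 2 (Effect of unequal gains).** With equal gains, antipodal signalling and a binary linear code compute modulo-2 sums at a rate independent of $K$. Spreading the gains over any fixed disc destroys this. Cut-set bounds miss the effect, because they do not depend on whether the signals align.

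### B. Fading Channels with Receive CSI

**Theorem 3.** *Consider scenario FR with a fixed square QAM. Then (5) and (6) hold, also if devices may stay silent. For an arbitrary fixed finite constellation, both capacities are at most $(\log K)^{-1+o(1)}$.*

*Proof:* See Appendix D. ∎

## VI. Concluding Remarks

Error-free over-the-air voting does not need an analog precoder. With a fixed square QAM it takes $(\log K)^{1+o(1)}$ channel uses per gradient entry in all three scenarios, and Theorem 1 gives the exact constant under the CSI assumptions of OBDA.

For small constellations, a factor of order $\log\log K$ remains open in Theorems 2 and 3. The results are asymptotic in $K$ and concern exact computation. They do not limit learning methods that tolerate erroneous votes, as OBDA does for homogeneous data. Feedback within a round is also left open.

## Appendix

### A. Proof of Lemma 1

Write $J=|\mathcal Q|$, $\lambda=\log\ell$ and $\gamma=(\log\lambda)^{1/8}$. For subsets of $\mathbb R$, $|\cdot|$ is Lebesgue measure. Constants depend only on $\mathcal Q$ and $\epsilon$, and $\ell$ is large. Let
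$$S_t=\Big\{\sum_{i\le t}{\rm Re}(h_ix_i):x_i\in\mathcal Q\Big\}+[-\delta/2,\delta/2].$$
Since $\int|A\cap(A+u)|\,du=|A|^2$, a random shift $U$ with bounded density satisfies
$$\mathbb E|A\cap(A+U)|=O(|A|^2).\tag{7}$$

We reveal the gains one at a time, in four stages. In Stages 1–3, a step is *good* or *bad*, and it is bad with conditional probability $O(1/\lambda)$ given the past. If the construction cannot continue, we stop it. The probability of at least $\ell/\gamma^4$ bad steps is at most $2^\ell(O(1/\lambda))^{\ell/\gamma^4}=e^{-\omega(\ell)}$.

Together with Gaussian tail bounds and another union bound over subsets of indices, this shows that the following hold except with probability $e^{-\omega(\ell)}$:

1. There are fewer than $\ell/\gamma^4$ bad steps.
2. We have $\sum_t|h_t|^2\le\gamma\ell$ and $\max_t|h_t|\le\ell^{2/3}$.
3. All but $\epsilon\ell/8$ indices satisfy $\gamma^{-1/2}\le|\xi_t|\le\lambda$.

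Here $\xi_t={\rm Re}(h_tx_*)$ for a fixed $x_*\in\mathcal Q$ with $|x_*|=1$.

*Stage 1: growth.* This stage runs while $|S_{t-1}|<\lambda^{-2}$. The set $S_t$ is a union of $J$ translates of $S_{t-1}$. Call the step good if their pairwise overlaps total at most $|S_{t-1}|/\lambda$. By (7) and Markov's inequality, it is bad with probability $O(1/\lambda)$.

A good step multiplies the measure by at least $J-1/\lambda$, and a bad step does not reduce it. Throughout the stage, therefore,
$$\delta(J-1/\lambda)^{t-\ell/\gamma^4}\le|S_t|\le1,\qquad\text{so}\qquad\delta J^t\le e^{O(\ell/\gamma^4)}.$$
Hence the stage ends at a time $\tau\le(1-\epsilon/2)\ell$.

By Hoeffding's inequality and $\mathcal Q=-\mathcal Q$, at most a fraction $2e^{-\ell/(2\gamma^3)}$ of the words in $\mathcal Q^\tau$ have a sum of modulus above $\ell/\gamma$. Their intervals have total measure $e^{-\Omega(\ell/\gamma^3)}$. Thus $A=S_\tau\cap[-2\ell/\gamma,2\ell/\gamma]$ has $|A|\ge\lambda^{-2}/2$.

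From now on we use only the symbols $\pm x_*$. To *use* step $t$ is to replace $A$ by $(A+\xi_t)\cup(A-\xi_t)$. To *discard* it is to fix its symbol and leave $A$ unchanged. We choose the signs of discarded steps so that their running total stays within $\max_t|h_t|\le\ell^{2/3}$. Then $S_t$ always contains a translate of $A$ by at most $\ell^{2/3}$. In Stages 2 and 3, good steps are used and bad steps are discarded.

*Stage 2: finding a nearly full interval.* Let $\mu$ be the probability measure proportional to $|\widehat{\mathbb 1_A}(\theta)|^2d\theta$. Plancherel's theorem gives
$$|(A+u)\setminus A|=|A|\int(1-\cos\theta u)\,\mu(d\theta).\tag{8}$$
The stage runs while $\mu(|\theta|>\lambda^{-6})\ge\lambda^{-6}$.

For $|\theta|>\lambda^{-6}$, the variable $2\theta\xi_t$ is Gaussian with standard deviation at least $\lambda^{-6}$. It lies within $O(\lambda^{-7})$ of $2\pi\mathbb Z$ with probability $O(1/\lambda)$. Hence
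$$\mathbb P(1-\cos2\theta\xi_t<\lambda^{-14})=O(1/\lambda).$$
Call the step good if $|\xi_t|\le\lambda$ and $1-\cos2\theta\xi_t\ge\lambda^{-14}$ on a set of $\mu$-measure at least $\lambda^{-6}/2$. By Markov's inequality, it is bad with probability $O(1/\lambda)$.

By (8), a good step multiplies $|A|$ by at least $1+\lambda^{-20}/2$. Since $A$ stays in an interval of length $\ell^2$, there are $O(\lambda^{21})$ good steps.

When the stage ends, (8) and $1-\cos\phi\le\min(2,\phi^2/2)$ give
$$\frac1{|A|}\int_A\big|[y-\lambda^3,y+\lambda^3]\setminus A\big|\,dy\le2\lambda^3\big(2\lambda^{-6}+\tfrac12\lambda^{-6}\big)=5\lambda^{-3}.$$
So some interval $I$ of half-length $\lambda^3$ has an uncovered part $D=I\setminus A$ with $\lambda|D|\le1/2$. Its centre is within $2\ell/\gamma+O(\lambda^{22})$ of zero.

*Stage 3: filling the interval.* Call a step good if $|\xi_t|\le\lambda$ and $|(D+\xi_t)\cap(D-\xi_t)|\le\lambda|D|^2$. By (7), it is bad with probability $O(1/\lambda)$.

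After a good step, shorten $I$ by $\lambda$ at each end. The new uncovered part lies in $(D+\xi_t)\cap(D-\xi_t)$, so the new value of $\lambda|D|$ is at most the square of the old one. We stop when $|D|<\delta/2$, which takes $O(\lambda)$ good steps. Now $I$ has half-length at least $\lambda$, and each of its points is within $\delta/2$ of $A$.

*Stage 4: extension.* Stages 2 and 3 take $o(\ell)$ steps, so at least $\epsilon\ell/4$ remain. Use those with $\gamma^{-1/2}\le|\xi_t|\le\lambda$ and discard the others. Each used step extends the approximated interval by $|\xi_t|$ at both ends, because its two translates overlap.

The final half-length is at least $\epsilon\ell/(8\sqrt\gamma)$. Including the discarded steps, the centre is within $3\ell/\gamma$ of zero. The interval therefore contains $[-\ell/\lambda,\ell/\lambda]$, and each of its points is within $\delta$ of an attainable sum. ∎

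### B. Proof of Lemma 2

Let $f$ bound the adder's error probability for one integer sum, uniformly over inputs.

Under (3), we have $\delta\le K^{-1/2}$. The conclusion of Lemma 1 holds for all devices except with probability $Ke^{-\omega(\ell)}\le1/K$. Given such gains, the rounding errors are independent, centred and bounded by $2\delta$. Their sum plus the channel noise is sub-Gaussian with variance parameter at most $4+\ell\sigma^2/2$. Thus $f\le1/K+e^{-\Omega(\log^2\ell)}$.

Under (4), the adder occupies at most $\ell+2R=(1+o(1))\ell$ channel uses. In each real dimension, rounding contributes a variance parameter of at most $16/\log K=O(1/R)$. Since $L\ge2$, the noise has variance at most $\sigma^2/R$. Hence $f\le e^{-\Omega(\log^2\ell)}$. The two real dimensions carry separate outer codewords.

In both cases, $f=o(\log^{-3}K)$ and $\log P=(\frac12+o(1))\log\log K$. Given the inputs, different invocations of the adder are independent.

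By the Gilbert–Varshamov bound, for every prime $p$ and small $\theta>0$ there are arbitrarily long systematic linear codes over $\mathbb F_p$ with relative distance above $4\theta$ and redundancy fraction $O(\sqrt\theta)$. The implied constant is absolute. If symbols err independently with probability at most $\theta$, minimum-distance decoding has vanishing block error probability.

*Modulo sums.* Take a prime $p\in(P/2,P]$ and $\theta=f$. Send each code symbol through the adder and reduce the result modulo $p$. Each integer sum then delivers $(1-o(1))\log P$ nats.

*Votes.* Take a prime $p\in(K,2K]$, so that the modulo sum of the binary inputs is the tally. A systematic symbol lies in $\{0,1\}$ and needs one integer sum. A parity symbol is sent bit by bit, using at most $\log_2(4K)$ integer sums that the server recombines modulo $p$. With $\theta=f\log_2(4K)$, the relative overhead is $O(\sqrt\theta\log K)=o(1)$. Each integer sum then delivers $1-o(1)$ votes.

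The fading adder provides one integer sum per $\ell$ channel uses. The static adder provides two per $(1+o(1))\ell$ uses. Substituting (3) or (4), and letting $\epsilon\downarrow0$, proves (5). ∎

### C. Proof of Theorem 1

Lemma 2 gives achievability. For the converse, we show that devices holding known inputs still create interference that no code can suppress.

**Lemma 4.** *Let $\Lambda\to\infty$ be integers with $\log\Lambda=o(\log K)$. In the setting of Theorem 1, suppose that $N$ devices hold independent random inputs and that all the others, at least $K/4$ in number, hold the zero input. Let $\mathbf s$ be the total signal of the former. Every code satisfies*
$$\frac1nI(\mathbf s;\mathbf y)\le\log\Big(1+\frac{N}{\Lambda\sigma^2}\Big)+(B+o(1))\frac{\log\Lambda}{\log K},$$
*where $o(1)$ is uniform in $n$ and in the code.*

*Proof:* Let $\mathsf h$ denote differential entropy. Let $\mathbf g,\mathbf g'$ be $\mathcal{CN}(0,\mathbf I)$ vectors, independent of each other and of everything else. Define $e_{\mathbf u}(s)=\mathsf h(\mathbf u+\sqrt s\,\mathbf g)$.

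*Step 1: one device has an entropy budget of about $nB$.* Let $\mathbf u=\mathbf h\odot\mathbf x$ be the signal of a zero-input device, and let $x_0=\min_{x\in\mathcal Q}|x|>0$. For $0<a<b$, independence of $\mathbf g'$ and $\mathbf x$ gives
$$\begin{aligned}e_{\mathbf u}(b)-e_{\mathbf u}(a)&=I(\mathbf g';\mathbf u+\sqrt a\,\mathbf g+\sqrt{b-a}\,\mathbf g')\\&\le I(\mathbf g';\mathbf u+\sqrt a\,\mathbf g+\sqrt{b-a}\,\mathbf g'\mid\mathbf x)\\&\le\mathsf h(\mathbf u+\sqrt b\,\mathbf g\mid\mathbf x)-\mathsf h(\mathbf u\mid\mathbf x).\end{aligned}$$
Dividing both vectors element-wise by $\mathbf x$ leaves the last difference unchanged. The first entropy is then at most $n\log(\pi e(1+b/x_0^2))$. The second becomes $\mathsf h(\mathbf h\mid\mathbf x)\ge n\log(\pi e)-nB$. Therefore
$$e_{\mathbf u}(b)-e_{\mathbf u}(a)\le nB+n\log(1+b/x_0^2).\tag{9}$$

*Step 2: superposition transfers fine scales to coarse ones.* Let $\mathsf F$ be Fisher information on $\mathbb R^{2n}$. De Bruijn's identity states that $e_{\mathbf u}'(s)=\frac14\mathsf F(\mathbf u+\sqrt s\,\mathbf g)$. Stam's inequality implies
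$$\mathsf F\Big(\sum_{k=1}^M\mathbf r_k\Big)\le\frac1{M^2}\sum_{k=1}^M\mathsf F(\mathbf r_k)$$
for independent vectors with smooth densities [13], [18].

Let $\mathbf w=\sum_{k=1}^M\mathbf u_k$ with independent summands. Apply these facts to $\mathbf r_k=\mathbf u_k+\sqrt s\,\mathbf g_k$, where the $\mathbf g_k$ are independent copies of $\mathbf g$. Integrating in $s$ gives
$$e_{\mathbf w}(Mb)-e_{\mathbf w}(Ma)\le\frac1M\sum_{k=1}^M\big[e_{\mathbf u_k}(b)-e_{\mathbf u_k}(a)\big].\tag{10}$$

*Step 3: choosing a scale.* Put $s_i=\sigma^2\Lambda^{-i}$ and $i_*=\lfloor\log(K/4)/\log\Lambda\rfloor$. For a zero-input device let $\Delta_k(i)=e_{\mathbf u_k}(s_{i-1})-e_{\mathbf u_k}(s_i)$. By (9),
$$\sum_{i=2}^{i_*}\Delta_k(i)\le n(B+o(1)).$$
For some $i$, the average of $\Delta_k(i)$ over the zero-input devices is thus at most $n(B+o(1))/(i_*-1)$. Let $\mathbf w$ be the total signal of the $M=\Lambda^i\le K/4$ such devices with the smallest $\Delta_k(i)$. Then (10) gives
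$$e_{\mathbf w}(\Lambda\sigma^2)-e_{\mathbf w}(\sigma^2)\le n(B+o(1))\frac{\log\Lambda}{\log K}.\tag{11}$$

*Step 4: bounding the information.* Removing the other zero-input devices removes independent noise, so
$$\begin{aligned}I(\mathbf s;\mathbf y)&\le\mathsf h(\mathbf s+\mathbf w+\mathbf z)-e_{\mathbf w}(\sigma^2)\\&\le\mathsf h(\mathbf s+\mathbf w+\sqrt\Lambda\,\mathbf z)-e_{\mathbf w}(\sigma^2)\\&=I(\mathbf s;\mathbf s+\mathbf w+\sqrt\Lambda\,\mathbf z)+e_{\mathbf w}(\Lambda\sigma^2)-e_{\mathbf w}(\sigma^2).\end{aligned}$$
Each entry of $\mathbf s$ has variance at most $N$. The last mutual information is therefore at most $I(\mathbf s;\mathbf s+\sqrt\Lambda\,\mathbf z)\le n\log(1+N/(\Lambda\sigma^2))$. Now apply (11). ∎

For modulo sums, give one device a uniform input and take $\Lambda=\lceil\log K\rceil$. The server recovers that input. Fano's inequality and Lemma 4 give
$$C_{\sf mod}\le O(1/\log K)+(B+o(1))\frac{\log\log K}{\log K}.$$

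For votes, pass to the tally code of Lemma 3. Give $N=\lceil e^{\sqrt{\log K}}\rceil$ devices uniform inputs, and take $\Lambda=N\lceil\log K\rceil$. Every atom of ${\rm Bin}(N,\frac12)$ is at most $N^{-1/2}$, so the tally has entropy at least $\frac q2\log N$. Fano's inequality and Lemma 4 give
$$\tfrac12C_{\sf vote}\log N\le O(1/\log K)+(B+o(1))\frac{\log\Lambda}{\log K}.$$
Since $\log\Lambda\sim\log N$, the theorem follows. ∎

### D. Proof of Theorems 2 and 3

The lower bounds are Lemma 2. By Lemma 3, and since halving $K$ does not affect (6), it suffices to bound tally codes and modulo-sum codes. We treat them together, adding inputs in $\mathbb Z^q$ or $\mathbb F_p^q$ respectively.

The idea is to find $m$ devices and integers $a_j$ such that the products $a_jh_j$ are nearly equal. If device $j$ could be cloned $a_j$ times, the server would see essentially only $\sum_j\mathbf x_j$, which has little entropy. Yet it would have to recover $\sum_ja_j\mathbf b_j$. Lemma 5 shows that distinct devices can stand in for the clones.

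*Step 1: ladders.* Take $\beta=2$ for tallies and $\beta=\lceil\sqrt{\log K}\rceil$ for modulo sums. For an integer $\nu$ chosen below, let $m$ be maximal subject to
$$Q:=(\nu+1)\beta^m\le\sqrt K/\log^4K.$$
For our choices of $\nu$, we have $m\le\log K$ and $m\log\beta=(\frac12-o(1))\log K$. For $1\le j\le m$ and $0\le i\le m$, put
$$c_j=\nu+\beta^{-j},\qquad a_j^{(i)}=\lfloor\beta^ic_j\rfloor=\nu\beta^i+\beta^{i-j}\mathbb 1\{j\le i\}\le Q.$$

A *ladder* is an ordered set of $m$ devices, together with a coupling of their gain vectors $\mathbf h_1,\dots,\mathbf h_m$ and an auxiliary vector $\mathbf u$. The coupling preserves the law of each $\mathbf h_j$. It must satisfy, for all $i$ and $t$,
$$\mathbb E\log\Big(1+\frac2{\sigma^2}\Big(\sum_j\big|\nu\beta^iu_t-a_j^{(i)}h_{j,t}\big|\Big)^2\Big)\le\eta_i,\tag{12}$$
where $\eta_i=O(\beta^{-2})\mathbb 1\{i<m\}+O(\log^{-3/2}K)$. We claim that there are $N=\lfloor cK/m\rfloor$ disjoint ladders for some constant $0<c\le1/3$.

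*Scenario S.* Suppose the density is bounded below on a disc of radius $2r_0$. Put $\nu=\lceil1/r_0\rceil$ and $r=\log^2K/\sqrt K$. Form $m$ classes of $\lfloor K/m\rfloor$ devices. Let $u$ range over a square grid of mesh $4r$ in the concentric disc of radius $r_0$.

For each $j$, the discs of radius $r$ about the points $\nu u/c_j$ are disjoint and lie in the original disc. Each contains an expected $\Omega(r^2K/m)=\Omega(\log^3K)$ gains of class $j$. By Chernoff's bound, with probability $1-o(1)$ all of them contain at least half their expected number.

There are $\Omega(r^{-2})$ grid points. We can therefore form $\Omega(K/m)$ disjoint $m$-tuples, each satisfying $|h_j-\nu u/c_j|\le r$ for a common $u$. With $u_t=u$, the sum in (12) is at most
$$mQr+\frac{\mathbb 1\{i<m\}}{\beta-1}.$$
Since $mQr\le1/\log K$, these tuples are ladders.

*Scenario FR.* Take any disjoint $m$-tuples and $\nu=\lceil\log^6K\rceil$. Let the $u_t$ be i.i.d. $\mathcal{CN}(0,1)$. The law of $\nu u_t/c_j$ is within total variation $O(1/\nu)$ of $\mathcal{CN}(0,1)$. Independently over $t$, we can thus couple the gains so that $h_{j,t}=\nu u_t/c_j$ for all $j$, except with probability $O(m/\nu)$.

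When the coupling succeeds, the sum in (12) is at most $|u_t|\mathbb 1\{i<m\}/(\beta-1)$. The logarithm in (12) has second moment $O(\log^2K)$. By Cauchy–Schwarz, failures contribute $O(\sqrt{m/\nu}\log K)=O(\log^{-3/2}K)$. This proves the claim.

*Step 2: replacing clones by devices.* Choose a *test ladder* uniformly. Give its devices independent uniform inputs $\mathbf b_j$, and let $\mathbf x_j$ be their codewords under the coupled gains. Let $\Gamma$ consist of the ladder's identity, its gains and $\mathbf u$. Define
$$\mathbf T=\sum_{j=1}^m\mathbf x_j,\qquad\mathbf s_i=\sum_{j=1}^ma_j^{(i)}\mathbf b_j.$$

**Lemma 5.** *For each $0\le i\le m$,*
$$H(\mathbf s_i\mid\mathbf T,\Gamma)\le n\eta_i+n\frac{mQ^2}{N}\log\Big(1+\frac{8K}{\sigma^2}\Big)+\varphi,\tag{13}$$
*where $\varphi=\log2+P_eq\log(K+1)$ for tallies and $\varphi=\log2+P_eq\log p$ for modulo sums.*

*Proof:* Write $a_j=a_j^{(i)}$, $A=\sum_ja_j$ and $M=\lfloor(N-1)/Q\rfloor$. Call the devices outside the ladders *helpers*. Order the ladders and the helpers independently and uniformly at random, with the test ladder first.

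Using these orders, form $A$ groups, of which $a_j$ have type $j$. A group of type $j$ has $M+1$ pairs, each consisting of the $j$-th device of a ladder and a helper.

- Its first pair uses the test ladder's device, with input $\mathbf b_j$ and codeword $\mathbf x_j$. The helper has input $\mathbf 1-\mathbf b_j$.
- Each other pair uses a different ladder. Its two inputs are a fresh uniform $\mathbf b$ and $\mathbf 1-\mathbf b$.

Only the test devices occur more than once. This is possible because $a_jM\le N-1$, and because the $A(M+1)\le2mN$ required helpers are available. In scenario FR, all non-test gains are independent.

For group $l$, let $\mathbf f_l$ be the total signal of its first pair and $\mathbf w_l$ that of its other pairs. Let $\mathbf y$ be $\mathbf z$ plus the signals of all *non-test* devices in the groups.

These devices are distinct, and their inputs sum to $A(M+1)\mathbf 1-\mathbf s_i$. By simulating every remaining device afresh with zero input, the server obtains a legitimate channel output. It can therefore recover $\mathbf s_i$ with error probability at most $P_e$.

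From now on, all information quantities are conditional on the orders, $\mathbf u$ and the gains. This leaves the left side of (13) unchanged. Fano's inequality gives
$$H(\mathbf s_i\mid\mathbf T)\le I(\mathbf s_i;\mathbf y\mid\mathbf T)+\varphi.$$
Split $\mathbf z=\mathbf z_0+\sum_{l=1}^A\mathbf z_l$ into independent Gaussian vectors, where $\mathbf z_0$ has variance $\sigma^2/2$ and the others have variance $\sigma^2/(2A)$. With $\mathbf e=\sum_j(\nu\beta^i\mathbf u-a_j\mathbf h_j)\odot\mathbf x_j$, we have the identity
$$\mathbf y+\nu\beta^i\mathbf u\odot\mathbf T=(\mathbf e+\mathbf z_0)+\sum_{l=1}^A(\mathbf f_l+\mathbf w_l+\mathbf z_l).$$

The noises $\mathbf z_0$ and $\mathbf w_l+\mathbf z_l$ are mutually independent, and independent of $(\mathbf s_i,\mathbf T,\mathbf e,\mathbf f_1,\dots,\mathbf f_A)$. Data processing and the bound for parallel channels, which allows dependent inputs, give
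$$\begin{aligned}I(\mathbf s_i;\mathbf y\mid\mathbf T)&\le I(\mathbf s_i,\mathbf T;\mathbf y+\nu\beta^i\mathbf u\odot\mathbf T)\\&\le I(\mathbf e;\mathbf e+\mathbf z_0)+\sum_{l=1}^AI(\mathbf f_l;\mathbf f_l+\mathbf w_l+\mathbf z_l).\end{aligned}$$
The first term on the last line is at most $n\eta_i$ by (12).

Within one group, the $M+1$ pair signals are conditionally independent. Their individual mutual informations with $\mathbf f_l+\mathbf w_l+\mathbf z_l$ thus sum to at most their joint mutual information. Each pair has average power at most $4$, so this is at most
$$n\log\Big(1+\frac{8A(M+1)}{\sigma^2}\Big)\le n\log\Big(1+\frac{8K}{\sigma^2}\Big).$$

The $M+1$ individual terms are equal. Indeed, the random orders make the identities of the pairs exchangeable. In scenario FR, the gains within one group are also i.i.d., and each encoder sees only its own gains.

The first pair therefore accounts for a fraction $1/(M+1)\le Q/N$ of the sum. Adding over the $A\le mQ$ groups proves (13). ∎

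*Step 3: counting.* By the choice of $Q$, the middle term of (13) is $n\cdot O(\log^{-5}K)$.

Given $\Gamma$, the codewords $\mathbf x_j$ are independent. For $L\times L$ QAM, with or without the symbol $0$, each real coordinate of $\mathbf T$ is a scaled integer variable of variance at most $mL^2$. An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$. Hence
$$H(\mathbf T\mid\Gamma)\le n(B+\log m+O(1)).\tag{14}$$

For tallies, $\mathbf s_m\bmod2^m=\sum_j2^{m-j}\mathbf b_j$ determines all $m$ inputs. Apply (13) with $i=m$ to get
$$mq\log2\le H(\mathbf T\mid\Gamma)+n\cdot o(1)+\varphi.$$

For modulo sums, $\mathbf b_i=\mathbf s_i-\beta\mathbf s_{i-1}$. Apply (13) for every $i$. Since $\sum_i\eta_i=O(m/\log K)=o(1)$,
$$mq\log p\le H(\mathbf T\mid\Gamma)+n\cdot o(1)+(m+1)\varphi.$$

Insert (14), and let $n\to\infty$ and $P_e\to0$ at fixed $K$. In the first case $m\log2\sim\frac12\log K$. In the second case $m\sim\log K/\log\log K$. This proves (6).

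For an arbitrary fixed constellation, each entry of $\mathbf T$ is determined by how often each symbol occurs among the $m$ devices. Thus $H(\mathbf T\mid\Gamma)\le n|\mathcal Q|\log(m+1)$. Using this in place of (14) gives the bound $(\log K)^{-1+o(1)}$. ∎
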